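# How Much of the Hessian Does a Regularized Newton Step Need? Optimality and Limits of Nyström Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström, subspace Newton and diagonal methods each read part of the Hessian in order to approximate the regularized Newton direction. We determine how much must be read. A method may take arbitrary adaptive linear measurements of the Hessian, in exact arithmetic, and may also compute Hessian-vector products. It may do both before and after it sees the gradient. We give one condition on these four budgets. Up to logarithmic factors, it is necessary for every eigenvalue profile and sufficient for every profile that decays at least as fast as $1/k$.

Three consequences follow. First, solving a $d$-dimensional system with condition number $\kappa$ takes $\tilde\Theta(d\min\{d,\sqrt\kappa\})$ scalar measurements of any kind. Second, among sketches made before the gradient is known, the Nyström sketch is optimal, and its $m\times m$ core is worth as much as its $d\times m$ column block. Third, measurements made afterwards can be polynomially more useful. For Hessians of trace at most $\rho D$, where $\rho$ is the regularizer, a Newton step with polylogarithmically many products needs $\tilde\Theta(D^2)$ measurements in advance but only $\tilde\Theta(D)$ afterwards. The lower bound rests on an inequality for Wishart matrices that is proved by log-concavity.

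## 1 Introduction

Let $f$ be convex and twice differentiable on $\mathbb R^d$, with gradient $g$ and Hessian $H$ at the current iterate. Regularized Newton methods step along the negative of

$$p_*=(H+\rho I)^{-1}g,\qquad \rho>0. \tag{1}$$

When $d$ is large, only part of $H$ can be read. The NysReg-gradient paper (Anonymous) replaces $H$ by a Nyström approximation built from $m$ columns chosen independently of $g$. Its authors attribute the advantage over subspace Newton to the $dm$ entries that the columns contain, against $m^2$ entries in a principal block.

Their comparison raises a general question. Which information about $H$ is worth acquiring, and how many Hessian-vector products, each costing about one gradient, does it save? We answer it for all methods that read $H$ linearly.

### 1.1 Background and contributions

Gower et al. (2019) introduced randomized subspace Newton, which reads a core $\Omega^\top H\Omega$. Frangella et al. (2023) showed that a Nyström approximation of rank comparable to the effective dimension preconditions (1). Dereziński et al. (2025) and Balabanov et al. (2025) apply such preconditioners implicitly, with inner solvers or without a stored basis. Our outer iteration belongs to this family.

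Lower bounds for randomized solvers mostly concern matrix-vector products. Braverman et al. (2020) used Wishart matrices to show that $\tilde\Omega(\min\{d,\sqrt\kappa\})$ products are needed. Liu et al. (2023) treated decaying spectra. Dereziński et al. (2026) and Shamir (2026) obtained the order $\sqrt\kappa\log(1/\epsilon)$ in large dimension. Such arguments use the rotation invariance that survives a product. That invariance is lost once a method reads, for example, the diagonal.

For scalar queries, Childs et al. (2021), building on Rashtchian et al. (2020), showed that linear systems over finite fields need $\Omega(d^2)$ bilinear queries. Dorn et al. (2026) proved lower bounds for function-value queries. We know of no previous near-optimal bound for (1) under arbitrary adaptive real measurements, nor of a trade-off between measurements and products.

The bound in our inner solver, the trace of a matrix square root, appears in work of Yue et al. (2023) on zeroth-order methods. The fractional memory kernel that we use to attain it is in the spirit of Yarotsky (2025). We prove the batched version that we need. Separating cheap from expensive oracle calls follows Lan (2016), and testing one preprocessing on many inputs is a standard device from time-space trade-offs.

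**Contributions:**

- We characterize the budgets with which (1) can be computed, up to logarithmic factors (Theorem 1).
- We bound how well $S$ adaptive linear measurements can locate the small eigenvalues of a Wishart matrix (Theorem 3). This gives necessity with the loss of one logarithm (Theorem 4).
- We give a matching method based on the Nyström core (Theorem 2).
- We derive explicit trade-offs for power-law spectra and for bounded trace, the case of logistic regression (Section 7).

Throughout, $c,C,c_1,C_0,C_1,\dots$ are positive absolute constants, and $\langle Y,H\rangle=\operatorname{tr}(YH)$. The norm $\|\cdot\|$ is Euclidean or spectral.

## 2 Nyström approximation and its properties

Put $\tilde H=H+(\rho/d)I\succ0$ and $X=\tilde H^{1/2}$. For $\gamma>0$, the effective dimension is $d_\gamma=\operatorname{tr}[\tilde H(\tilde H+\gamma I)^{-1}]$.

**Definition 1.** For $\Omega\in\mathbb R^{d\times m}$, the *core* is $M=\Omega^\top\tilde H\Omega$. The Nyström approximation with shifted core is $N=\tilde H\Omega(M+\gamma I)^{-1}\Omega^\top\tilde H$.

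We precondition with

$$P=\gamma^{-1}\tilde H^{-1}(\tilde H-N)=\gamma^{-1}\big(I-\Omega(M+\gamma I)^{-1}\Omega^\top\tilde H\big)=(\Omega\Omega^\top\tilde H+\gamma I)^{-1}. \tag{2}$$

The last equality is the Woodbury identity. Applying $P$ takes one product with $H$ and one solve with the shifted core. The column block $\tilde H\Omega$ is not needed.

**Lemma 1.** *There is $C_0\ge1$ such that the following holds. If $\Omega$ has independent $\mathrm N(0,1/m)$ entries and $m\ge C_0\max\{1,d_\gamma\}$, then with probability at least $0.99$,*

$$\tfrac12(\tilde H+\gamma I)\preceq X\Omega\Omega^\top X+\gamma I\preceq\tfrac32(\tilde H+\gamma I). \tag{3}$$

*Proof.* The sample covariance $\hat Q$ of $m$ independent $\mathrm N(0,Q)$ vectors satisfies

$$\mathbb E\|\hat Q-Q\|\le C\big(\sqrt{\|Q\|\operatorname{tr}Q/m}+\operatorname{tr}Q/m\big)$$

(Vershynin, 2018, Theorem 9.2.4). Take $Q=\tilde H(\tilde H+\gamma I)^{-1}$ and $\hat Q=Q^{1/2}\Omega\Omega^\top Q^{1/2}$. Markov's inequality gives $\|\hat Q-Q\|\le1/2$ with probability at least $0.99$. Multiplying on both sides by $(\tilde H+\gamma I)^{1/2}$ gives (3). □

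## 3 Algorithmic framework

**Definition 2.** A *measurement* returns $\langle Y,H\rangle$ for a chosen symmetric matrix $Y$. A *product* returns $Hv$ for a chosen vector $v$. A method has *budget* $\mathcal B=(S_0,T_0,S_1,T_1)$ if it uses at most $S_0$ measurements and $T_0$ products before it is given $g$, and at most $S_1$ measurements and $T_1$ products afterwards. We always take $T_1\ge1$.

Queries may be adaptive, randomized and interleaved in any order. Answers are exact, and memory and computation are unrestricted. Entries, bilinear forms $u^\top Hv$, and entries of partial traces are measurements. A column is a product. For a quadratic with known linear term, function values and directional derivatives are also measurements.

**Definition 3.** For a *profile* $\sigma_1\ge\dots\ge\sigma_d\ge0$, let $\mathcal H(\sigma)$ be the set of $H\succeq0$ with $\lambda_k(H)\le\sigma_k$ for all $k$. A method, which knows $\sigma$ and $\rho$, has *accuracy* $\epsilon$ if for every $H\in\mathcal H(\sigma)$ and every $g$ its output satisfies $\|p-p_*\|\le\epsilon\|p_*\|$ with probability at least $2/3$.

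Put $\tau_k=\min\{k,\sqrt{\sigma_k/\rho}\}$. The relevant condition on a budget is

$$\text{for every }k\le d:\qquad S_0+kT_0\ge k^2\quad\text{or}\quad S_1+kT_1\ge k\tau_k. \tag{$\star$}$$

Informally, a $k$-dimensional block must either be read in advance or be solved at a cost of $k$ numbers per iteration.

**Assumption 1.** The sequence $k\sigma_k$ is nonincreasing.

**Theorem 1.** *Let $0<\epsilon\le1/2$, $K=1+\sigma_1/\rho$ and $\mathcal L=\log(2dK/\epsilon)$.*

*(a) For every profile, if a method with budget $\mathcal B$ has accuracy $1/2$, then $C\log(2d)\,\mathcal B$ satisfies $(\star)$.*

*(b) Under Assumption 1, if $\mathcal B$ satisfies $(\star)$, then some method with budget $C\mathcal L^7\mathcal B$ has accuracy $\epsilon$.*

Part (b) is proved in Sections 4 and 5, and part (a) in Section 6.

## 4 The Nyström core method

Fix a budget that satisfies $(\star)$. We may assume $S_0,S_1<d^2$ and $T_0,T_1<d$, since otherwise all of $H$ can be read. Write $T=T_1$ and $\Lambda=1+\log d$, and set

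$$s=\lfloor\sqrt{S_0+S_1}\rfloor+T_0+T_1+1,\qquad u=\max\{s,\lceil S_1/T\rceil\},\qquad \gamma=4T^2\rho,$$

$$J=\lceil2C_0\Lambda\rceil,\qquad m_0=Js,\qquad m=Ju.$$

Draw $\Omega=(\Omega_1,\Omega_2)\in\mathbb R^{d\times m}$ with independent $\mathrm N(0,1/m)$ entries, where $\Omega_1$ has $m_0$ columns. Partition $B=I+M/\gamma$ accordingly, and let

$$R=B_{22}-B_{21}B_{11}^{-1}B_{12}.$$

Only $B_{11}$ is read in full. If $u=s$, it is all of $B$. Otherwise a system with $B$ is reduced by block elimination to a system $Rv=h$, which we solve by measurements as follows.

Let $\sum_{j\ge1}w_jz^j=\eta z(1-z)^{-\beta}$, with $\eta$ and $\beta$ given in Lemma 3. Starting from $v_0=0$, iterate

$$r_t=Rv_t-h,\qquad \hat r_t=\frac1b\sum_{j=1}^b\xi_{tj}\xi_{tj}^\top r_t,\qquad v_{t+1}=-\sum_{i=0}^tw_{t+1-i}\hat r_i. \tag{4}$$

Here the $\xi_{tj}$ are independent standard Gaussian vectors, and the batch size is $b=m_0$.

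The outer iteration is the heavy-ball method with

$$\mu=\frac1{12T^2},\qquad a=\frac4{(\sqrt2+\sqrt\mu)^2},\qquad \theta=\frac{\sqrt2-\sqrt\mu}{\sqrt2+\sqrt\mu}\le1-\frac1{3T}.$$

**Algorithm 1** Nyström core method

1. Draw $\Omega$ and read $B_{11}$.
2. Set $p_{-1}=p_0=0$.
3. For $t=0,\dots,\lceil CT\mathcal L\rceil$:
   - Compute $x_t=(H+\rho I)p_t-g$ and $\Omega^\top\tilde Hx_t$.
   - Solve $Bv=\Omega^\top\tilde Hx_t$ by block elimination and $\lceil C\mathcal L\rceil$ restarts of (4).
   - Set $p_{t+1}=p_t-a\gamma^{-1}(x_t-\gamma^{-1}\Omega v)+\theta^2(p_t-p_{t-1})$.
4. Return the last iterate.

### 4.1 Query complexity

The block $B_{11}$ can be read with $m_0^2$ measurements or with $m_0$ products, before or after $g$ arrives. Since $s\le5\max\{\sqrt{S_0},\sqrt{S_1},T_0,T_1\}$, one of these four options fits in the budget $25J^2\mathcal B$.

Each outer iteration uses two products. A bilinear form in $B$ costs one measurement, so when $u>s$, elimination and back substitution cost $m$ measurements together.

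One step of (4) costs $2m_0$ measurements. The first $m_0$ give $B_{12}v_t$. After that, each number

$$\xi^\top Rv_t=\begin{pmatrix}0\\ \xi\end{pmatrix}^{\!\top}B\begin{pmatrix}-B_{11}^{-1}B_{12}v_t\\ v_t\end{pmatrix}$$

costs one more.

## 5 Convergence analysis

### 5.1 Spectrum of the reduced core

**Lemma 2.** *Suppose that Assumption 1 and $(\star)$ hold. With probability at least $0.97$, (3) holds and, if $u>s$,*

$$I\preceq R\preceq\frac{4u^2}{s^2}I,\qquad \operatorname{tr}R^{1/2}\le151m.$$

*Proof.* For $s\le k\le d$ we have $k^2>S_0+kT_0$ and $k^2>S_1+kT_1$. Hence $(\star)$ gives $\sqrt{\sigma_k/\rho}\le T+S_1/k$. For $k\le u$ this is at most $2Tu/k$. For $k>u$, Assumption 1 gives $\sigma_k\le u\sigma_u/k$. Therefore

$$\sigma_k/\gamma\le\max\{u^2/k^2,\ u/k\}\qquad(s\le k\le d). \tag{5}$$

Let $\gamma_0=\gamma u^2/s^2$. By (5), $\sigma_k/\gamma\le u/k$ for $k\ge u$, and $\sigma_k/\gamma_0\le s/k$ for $k\ge s$. The shift $\rho/d$ adds at most $1$ to either effective dimension. Thus $d_\gamma\le2u\Lambda$ and $d_{\gamma_0}\le2s\Lambda$. By Lemma 1, with probability at least $0.98$, (3) holds both for $(\Omega,\gamma)$ and for $(\sqrt{u/s}\,\Omega_1,\gamma_0)$.

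Write $Z=X\Omega=(Z_1,Z_2)$. The Woodbury identity gives

$$R=I+Z_2^\top(\gamma I+Z_1Z_1^\top)^{-1}Z_2\succeq I.$$

The two instances of (3) give

$$Z_1Z_1^\top+\gamma I\succeq\frac\gamma{\gamma_0}\Big(\frac usZ_1Z_1^\top+\gamma_0I\Big)\succeq\frac\gamma{2\gamma_0}(\tilde H+\gamma_0I),\qquad Z_2Z_2^\top\preceq\tfrac32(\tilde H+\gamma_0I).$$

So $\|R\|\le1+3\gamma_0/\gamma\le4u^2/s^2$.

Let $\psi(x)=\min\{\sqrt{1+x/\gamma},\,2u/s\}-1$. This function is concave, nondecreasing and $1/\gamma$-Lipschitz, and $0\le\psi(x)\le\min\{\sqrt{x/\gamma},x/\gamma\}$. We have $\lambda_i(R)\le\lambda_i(B_{22})\le\lambda_i(B)$. Together with the bound on $\|R\|$, this yields $\operatorname{tr}R^{1/2}\le m+\operatorname{tr}\psi(ZZ^\top)$.

The function $\operatorname{tr}\psi$ is concave on positive semidefinite matrices, and $\mathbb EZZ^\top=\tilde H$. By (5),

$$\mathbb E\operatorname{tr}\psi(ZZ^\top)\le\operatorname{tr}\psi(\tilde H)\le1+2u+\sum_{s<k\le d}\frac uk\le3u\Lambda\le\tfrac32m.$$

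Markov's inequality finishes the proof. □

### 5.2 Convergence of the inner iteration

**Lemma 3.** *Let $I\preceq R\preceq\kappa I$ with $\kappa\ge4$, and let $\operatorname{tr}R^{1/2}\le\Theta$. Put*

$$\delta=1/\log\kappa,\qquad \beta=2-\delta,\qquad \eta^{-1/\beta}=C(\delta^{-2}\Theta/b+\sqrt\kappa),$$

*with $C$ large enough. After $O(\delta^{-4}(\Theta/b+\sqrt\kappa))$ steps of (4), the average $\bar v$ of the iterates satisfies $\mathbb E\|R\bar v-h\|^2\le\|h\|^2/4$.*

*Proof.* For $1\le\lambda\le\kappa$ we have $\lambda^{1/\beta}\le\sqrt{e\lambda}$, and so $\eta\lambda\le1/2$. The errors $\zeta_t=\hat r_t-r_t$ are martingale differences. Their conditional covariance is $(\|r_t\|^2I+r_tr_t^\top)/b\preceq2\|r_t\|^2I/b$.

Take formal generating functions along an eigenvector of $R$ with eigenvalue $\lambda$. Then (4) becomes $r(z)=-F_\lambda(z)h-G_\lambda(z)\zeta(z)$, where

$$F_\lambda=\frac{(1-z)^{\beta-1}}{\Delta},\qquad G_\lambda=\frac{\eta\lambda z}{\Delta},\qquad \Delta(z)=(1-z)^\beta+\eta\lambda z.$$

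We claim that on the unit circle $z=e^{i\omega}$,

$$|\Delta(z)|\ge\tfrac\delta4\big(|1-z|^\beta+\eta\lambda\big). \tag{6}$$

For $0<\omega\le\pi/2$, the angle between the two terms of $\Delta$ is $\pi-\delta(\pi-\omega)/2\le\pi-\delta\pi/4$. This gives (6), since $\sin(\delta\pi/8)\ge\delta/4$. For $\pi/2\le\omega\le\pi$, it follows from $|1-z|^\beta\ge1\ge2\eta\lambda$. Conjugation and continuity cover the remaining $\omega$.

The same argument shows that $\Delta$ has no zero on the circle while $\beta$ is decreased to $1$. At $\beta=1$ it has no zero in the disc. By the argument principle, it has none in the closed disc for our $\beta$.

Write $\|\cdot\|_2^2$ for the sum of squared Taylor coefficients. Parseval's identity and (6) give

$$\|F_\lambda\|_2^2\le\frac{C'}{\delta^2}\int_0^\infty\frac{\omega^{2\beta-2}\,d\omega}{(\omega^\beta+\eta\lambda)^2}\le\frac{C''}{\delta^2}(\eta\lambda)^{-1/\beta},$$

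$$\|G_\lambda\|_2^2\le\frac{C'}{\delta^2}\int_0^\infty\frac{(\eta\lambda)^2\,d\omega}{(\omega^\beta+\eta\lambda)^2}\le\frac{C''}{\delta^2}(\eta\lambda)^{1/\beta},$$

with absolute constants $C',C''$. The choice of $\eta$ therefore ensures $(2/b)\sum_i\|G_{\lambda_i(R)}\|_2^2\le1/2$.

Let $V_j=\sum_{t<j}\mathbb E\|r_t\|^2$, which is finite. Orthogonality of martingale differences gives

$$V_j\le C''\delta^{-2}\eta^{-1/\beta}\|h\|^2+\tfrac12V_j.$$

After $j$ steps, $\mathbb E\|R\bar v-h\|^2\le V_j/j$. It suffices to take $j\ge8C''\delta^{-2}\eta^{-1/\beta}$. □

### 5.3 Convergence of the outer iteration

**Theorem 2.** *Suppose that Assumption 1 and $(\star)$ hold. Then Algorithm 1 has accuracy $\epsilon$ and budget $C\mathcal L^7\mathcal B$.*

*Proof.* Work on the event of Lemma 2, and let $A=H+\rho I$. Since $A$ commutes with $X$, (2) gives

$$(A^{1/2}X)\,PA\,(A^{1/2}X)^{-1}=A^{1/2}(X\Omega\Omega^\top X+\gamma I)^{-1}A^{1/2}.$$

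By (3), this symmetric matrix has spectrum in $[\rho/(3\gamma),2]=[\mu,2]$. The condition number of $A^{1/2}X$ is at most $\chi=\sqrt d\,K$.

The error $\varepsilon_t=p_t-p_*$ satisfies

$$\varepsilon_{t+1}=\big((1+\theta^2)I-aPA\big)\varepsilon_t-\theta^2\varepsilon_{t-1}+\iota_t,$$

where $\iota_t$ comes from the inexact core solve. For $x\in[\mu,2]$ we have $|1+\theta^2-ax|\le2\theta$. Both characteristic roots thus have modulus $\theta$, and the fundamental solution of the scalar recurrence is bounded by $(t+1)\theta^t$. Hence

$$\|\varepsilon_t\|\le\chi\Big[(2t+1)\theta^t\|p_*\|+9T^2\max_{j<t}\|\iota_j\|\Big]. \tag{7}$$

Suppose that $\|\iota_j\|\le\epsilon\|\varepsilon_j\|/(144\chi^2T^3)$ for all $j$. Since $(2t+1)\theta^t\le4T$, induction in (7) gives $\|\varepsilon_t\|\le8\chi T\|p_*\|$. A second use of (7) then gives $\|\varepsilon_t\|\le\epsilon\|p_*\|$ for $t\ge CT\mathcal L$.

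If $u=s$, then $\iota_j=0$. Otherwise apply Lemma 3 with $\kappa=4u^2/s^2$ and $\Theta=151m$. Each restart on the current residual divides its expected squared norm by four. After back substitution, the residual of the system with $B$ has the same norm as that of the system with $R$.

Moreover $B\succeq I$, and by (3) both $\|B\|$ and $\|\Omega\|$ are bounded by a fixed polynomial in $d$, $K$ and $T$. So after $i$ restarts, the conditional mean of $\|\iota_j\|^2$ is at most $4^{-i}\operatorname{poly}(d,K,T)\|\varepsilon_j\|^2$. By Markov's inequality and a union bound, $C\mathcal L$ restarts give the required bound on every $\iota_j$ with probability at least $0.99$.

It remains to count queries. Apart from $B_{11}$, the method uses $O(T\mathcal L)$ products. It uses further measurements only if $u>s$, and then $m\le2JS_1/T$. By Lemma 3 and Section 4.1, one restart takes $O(m\mathcal L^4)$ measurements. The total is $O(T\mathcal L\cdot\mathcal L\cdot m\mathcal L^4)=O(S_1\mathcal L^7)$. □

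**Remark 1.** When $u=s$, the proof uses nothing about $\Omega$ except (3). If a weighted sample of coordinates satisfies (3), then the $m\times m$ principal block on those coordinates suffices. This is the block that subspace Newton reads.

## 6 Lower bound for arbitrary measurements

Fix integers $n\ge35$ and $4\le r\le n$. Put

$$\nu=n+r+1\le3n,\qquad \ell=\nu/r,\qquad W=\Gamma\Gamma^\top/\nu,$$

where $\Gamma\in\mathbb R^{n\times\nu}$ is standard Gaussian. We use classical facts about Wishart matrices (Muirhead, 1982, Chapter 3). We have $\mathbb EW=I$ and $\mathbb EW^{-1}=\ell I$, and $W^{-1}$ is square integrable.

On the symmetric matrices, a space of dimension $\bar n=n(n+1)/2$, the matrix $W$ has the log-concave density

$$\phi(W)\propto\det(W)^{r/2}e^{-\nu\operatorname{tr}W/2}\,\mathbf 1_{W\succ0},\qquad \nabla\log\phi(W)=\frac\nu2\big(\ell^{-1}W^{-1}-I\big). \tag{8}$$

Since $r\ge4$, the density $\phi$ is continuously differentiable everywhere, and $\phi$ and $\nabla\phi$ decay exponentially. We may therefore differentiate under the integral and integrate by parts on every affine subspace.

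### 6.1 What measurements reveal about the inverse

Consider a deterministic method that makes $S\le\bar n$ adaptive measurements $y_t=\langle Y_t,W\rangle$. By Gram–Schmidt, and by padding if necessary, we may assume that $Y_1,\dots,Y_S$ are orthonormal.

A transcript $y\in\mathbb R^S$ determines these matrices, and hence a linear map $\mathcal A_yW=(\langle Y_t,W\rangle)_{t\le S}$. With this map held fixed, define

$$q_y(x)=\int_{\{\mathcal A_yW=x\}}\phi.$$

The function $q_y$ is log-concave, because marginals of log-concave densities are log-concave (Prékopa, 1973).

Apply Fubini's theorem one measurement at a time. It shows that the transcript has density $y\mapsto q_y(y)$. It also shows that, given $y$, the matrix $W$ has density $\phi/q_y(y)$ on the affine space $\{\mathcal A_yW=y\}$. Put

$$\bar W=\mathbb E[W\mid y],\qquad \Sigma=\ell^{-1}\mathbb E[W^{-1}\mid y].$$

**Lemma 4.** *We have*

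$$\frac\nu2\,\mathbb E\langle\Sigma-I,\ I-\bar W\rangle=S\qquad\text{and}\qquad \mathbb E\log q_y(y)\le S\log(\nu n).$$

*Proof.* The vector field $W-\bar W$ is tangent to $\{\mathcal A_yW=y\}$ and has divergence $\bar n-S$ there. Integrating by parts on this space, and also on the whole space, gives

$$\mathbb E\langle\nabla\log\phi,\ W-\bar W\rangle=-(\bar n-S),\qquad \mathbb E\langle\nabla\log\phi,\ W\rangle=-\bar n.$$

Subtracting and using (8), we get $\frac\nu2\mathbb E\langle\Sigma-I,\bar W\rangle=-S$. Since $\mathbb E\Sigma=I$, the first claim follows.

Let $q^{(t)}$ be the conditional density of $y_t$ given the earlier answers, so that $q_y(y)=\prod_tq^{(t)}(y_t)$. Then

$$\sup q^{(t)}\le\int\big|(q^{(t)})'\big|\le\mathbb E\big[\,|\langle Y_t,\nabla\log\phi\rangle|\ \big|\ y_1,\dots,y_{t-1}\big].$$

As $\|Y_t\|\le1$, the mean of the right side is at most $\frac\nu2(\ell^{-1}\mathbb E\operatorname{tr}W^{-1}+n)=\nu n$. Jensen's inequality gives the second claim. □

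The next theorem is the main step. For a fixed projector of rank $b$, its left side equals $b$. Each adaptive measurement adds only $O(\log n/n)$ to the upper bound.

**Theorem 3.** *Suppose that a randomized method makes at most $S$ adaptive linear measurements of $W$ and outputs an orthogonal projector $\Pi$ of rank $b$. Then*

$$\ell^{-1}\,\mathbb E\operatorname{tr}(\Pi W^{-1})\le3b+\frac{4S}\nu\log(e\nu n). \tag{9}$$

*Proof.* Condition on the random choices, so that the method is deterministic. We may assume $1\le S\le\bar n$.

For every symmetric $V$ we have $q_y(y+t\mathcal A_yV)=\int_{\{\mathcal A_yW=y\}}\phi(W+tV)$. By (8), its logarithmic derivative at $t=0$ is $\frac\nu2\langle\Sigma-I,V\rangle$. Let $W'=I-\Pi/2$, which is determined by $y$, and take $V=W'-\bar W$. Concavity of $\log q_y$ yields

$$\log q_y(\mathcal A_yW')-\log q_y(y)\le\frac\nu2\langle\Sigma-I,I-\bar W\rangle-\frac\nu4\langle\Sigma-I,\Pi\rangle. \tag{10}$$

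We bound the first term from below, with $y$ fixed. The Wishart density with $\nu$ degrees of freedom and mean $W'$ is

$$\phi'(W)=2^{b\nu/2}e^{-\nu\langle\Pi,W\rangle/2}\phi(W)\le2^{b\nu/2}\phi(W).$$

Let $q'$ be its marginal under $\mathcal A_y$. Then $q_y\ge2^{-b\nu/2}q'$. The density $q'$ is log-concave and has mean $\mathcal A_yW'$. Its $t$-th coordinate has variance $\frac2\nu\|W'^{1/2}Y_tW'^{1/2}\|_F^2\le2/\nu$.

By Jensen's inequality, and because Gaussians maximize entropy for given variances,

$$\log q'(\mathcal A_yW')\ge\int q'\log q'\ge-\frac S2\log\frac{4\pi e}\nu\ge0.$$

Thus $\log q_y(\mathcal A_yW')\ge-\frac{b\nu}2\log2$. Taking expectations in (10) and applying Lemma 4, we obtain

$$\frac\nu4\big(\mathbb E\langle\Sigma,\Pi\rangle-b\big)\le S+S\log(\nu n)+\frac{b\nu}2\log2.$$

Since $\mathbb E\langle\Sigma,\Pi\rangle=\ell^{-1}\mathbb E\operatorname{tr}(\Pi W^{-1})$ and $1+2\log2<3$, this proves (9). □

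### 6.2 From Newton directions to projectors

Let $E=(e_1,\dots,e_r)\in\mathbb R^{n\times r}$ consist of the first $r$ coordinate vectors.

**Lemma 5.** *There are $C_1\ge1$ and $c_1>0$ such that the event*

$$\mathcal E=\big\{\|W\|\le C_1,\quad \|W^{-1}\|\le C_1\ell^2,\quad \|E^\top W^{-1}E\|\le C_1\ell\big\}$$

*has probability at least $0.97$. For each $i$, we have $\|W^{-1}e_i\|^2\ge c_1\ell^3$ with probability at least $0.99$.*

*Proof.* For $k,j\ge2$, a standard Gaussian $k\times(k+j)$ matrix has expected norm at most $2\sqrt{k+j}$. Its pseudoinverse has expected norm at most $e\sqrt{k+j}/j$ (Halko et al., 2011, Propositions 10.1 and 10.2). Hence $\mathbb E\|W\|^{1/2}\le2$ and $\mathbb E\|W^{-1}\|^{1/2}\le e\ell$.

The matrix $\nu(E^\top W^{-1}E)^{-1}$ is an $r\times r$ Wishart matrix with identity scale and $\nu-n+r=2r+1$ degrees of freedom (Muirhead, 1982, Theorem 3.2.11). So $\mathbb E\|E^\top W^{-1}E\|^{1/2}\le e\sqrt{2\ell}$. Markov's inequality gives the first claim.

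For the second claim, regress row $i$ of $\Gamma$ on the matrix $\Gamma'$ of the other rows. Let $x$ be the coefficient vector, and let $\varrho\sim\chi^2_{r+2}$ be the squared norm of the residual. Block inversion gives $\|W^{-1}e_i\|^2=\nu^2(1+\|x\|^2)/\varrho^2$.

Given $\Gamma'$, we have $x\sim\mathrm N(0,(\Gamma'\Gamma'^\top)^{-1})$. So $\|x\|^2$ is distributed as a ratio $\chi^2_{n-1}/\chi^2_{r+3}$. With probability at least $0.99$ we therefore have $\|x\|^2\ge cn/r$ and $\varrho\le Cr$. The claim follows because $n\ge\nu/3$. □

**Theorem 4.** *There is $c>0$ with the following property. If a method with budget $(S_0,T_0,S_1,T_1)$ has accuracy $1/2$ on $\mathcal H(\sigma)$, then for every $n\le d$,*

$$S_0+nT_0\ge\frac{c\,n^2}{\log(2n)}\qquad\text{or}\qquad S_1+nT_1\ge\frac{c\,n\tau_n}{\log(2n)}.$$

*For a given $n$, it suffices that the method be accurate on the matrices $H\succeq0$ of rank at most $n$ and norm at most $\sigma_n$.*

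*Proof.* Suppose that both inequalities fail. Since $T_1\ge1$, we have $n\ge\tau_n>(\log2)/c$. Set $r=\lceil4C_1n/\tau_n\rceil$. For small $c$,

$$n\ge35,\qquad 4\le r\le5C_1n/\tau_n\le n,\qquad \ell\le\tau_n/C_1\le\sqrt{\sigma_n/\rho}\,/C_1.$$

Let

$$H=\Big(\frac{\sigma_n}{C_1}W-\rho I_n\Big)\oplus0_{d-n}.$$

On $\mathcal E$ we have $\rho I\preceq(\sigma_n/C_1)W\preceq\sigma_nI$. So on this event $H\succeq0$ has rank at most $n$ and norm at most $\sigma_n$, and it lies in $\mathcal H(\sigma)$.

Run the first phase of the method once. From the resulting state, run the second phase separately for $g=e_1,\dots,e_r$, stopping any run that would exceed its budget. A measurement of $H$ costs one measurement of $W$, and a product costs $n$. The total number of measurements of $W$ is at most

$$S=S_0+nT_0+r(S_1+nT_1)\le\frac{6C_1c\,n^2}{\log(2n)}. \tag{11}$$

Restrict the $r$ outputs to their first $n$ coordinates. Let $\Pi$ project onto an $r$-dimensional subspace that contains them.

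The exact direction for $g=e_i$ is a multiple of $(W^{-1}e_i,0)$. If run $i$ succeeds, then $W^{-1}e_i$ lies within distance $\frac12\|W^{-1}e_i\|$ of the range of $\Pi$. In that case $\|\Pi W^{-1}e_i\|^2\ge\frac34\|W^{-1}e_i\|^2$.

For each $i$, consider the event that $\mathcal E$ holds, run $i$ succeeds, and $\|W^{-1}e_i\|^2\ge c_1\ell^3$. It has probability at least $\frac23\cdot0.97-0.01>\frac12$. Also, on $\mathcal E$,

$$\|\Pi W^{-1}E\|_F^2\le\|\Pi W^{-1/2}\|_F^2\,\|W^{-1/2}E\|^2\le C_1\ell\operatorname{tr}(\Pi W^{-1}).$$

Theorem 3 now gives

$$\tfrac38c_1r\ell^3\le\mathbb E\big[\mathbf 1_{\mathcal E}\|\Pi W^{-1}E\|_F^2\big]\le C_1\ell^2\Big(3r+\frac{4S}\nu\log(e\nu n)\Big).$$

Since $r\ell=\nu\ge n$, it follows that $n\le C_2\big(r+S\log(2n)/n\big)$. By (11) and $r\le5C_1cn/\log2$, the right side is at most $C_3cn$. This is a contradiction when $c<1/C_3$. □

Theorems 2 and 4 together prove Theorem 1. The choice $\rho=1$, $\sigma_k=\kappa-1$, $n=d$ and $T_1=1$ gives the following.

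**Corollary 1.** *Suppose that a randomized method solves $Ap=g$ to relative error $1/2$, with probability at least $2/3$, for every $I\preceq A\preceq\kappa I$ and every $g$. Suppose also that it makes fewer than $cd^2/\log(2d)$ linear measurements before seeing $g$, and $S$ afterwards. Then*

$$S+d\ge\frac{c\,d\min\{d,\sqrt{\kappa-1}\}}{\log(2d)}.$$

Chebyshev iteration, or reading all of $A$, matches this bound up to the logarithm. Without spectral decay, no scheme based on entries, blocks, coordinates or sketches does substantially better.

**Remark 2.** Theorem 4 also holds for the criterion $\|p-p_*\|_A\le\epsilon_0\|p_*\|_A$, where $A=H+\rho I$ and $\epsilon_0^2=c_1/(4C_1^2)$. On the events of Lemma 5, this criterion implies relative Euclidean error $1/2$. The bound therefore applies to reducing the optimality gap of a quadratic by a fixed constant factor.

## 7 Application: power-law spectra and logistic regression

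Let $\sigma_k=\rho(D/k)^\alpha$ with $\alpha\ge1$ fixed and $1\le D\le d$. Then $\tau_k=\min\{k,(D/k)^{\alpha/2}\}$, which is largest at $k_c=D^{\alpha/(\alpha+2)}$.

Up to constant factors in the budget, $(\star)$ says that $T_1\ge\tau_k$ whenever $k>\sqrt{S_0}+T_0$ and $k\tau_k>S_1$. For $k\ge k_c$, the quantity $k\tau_k=D^{\alpha/2}k^{1-\alpha/2}$ is increasing if $\alpha<2$ and nonincreasing otherwise. Theorem 1 therefore gives Table 1.

**Table 1:** Products needed after $g$ is known. Both resources are determined up to logarithmic factors.

| Additional Hessian information | Optimal number of products |
|---|---|
| None | $k_c$ |
| $m$ products in advance | $\min\{k_c,\ 1+(D/m)^{\alpha/2}\}$ |
| $S$ measurements in advance | $\min\{k_c,\ 1+(D/\sqrt S)^{\alpha/2}\}$ |
| $S$ measurements afterwards, $\alpha<2$ | $\min\{k_c,\ 1+(D/S)^{\alpha/(2-\alpha)}\}$ |
| $S$ measurements afterwards, $\alpha\ge2$ | $k_c$ if $S\ll k_c^2$, and $1$ if $S\ge k_c^2$ |

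The second and third rows agree at $S=m^2$. A Nyström core of size $m\times m$ is thus as useful as any $m$ products made in advance, although those return $dm$ numbers. No other choice of $m^2$ advance measurements does better.

For logistic regression with features of norm at most one, the Hessian of the average loss has trace at most $1/4$. Let $\rho$ include the $\ell_2$ penalty, and suppose that $D=1/(4\rho)$ lies in $[1,d]$. The class $\{H\succeq0:\operatorname{tr}H\le\rho D\}$ is contained in the profile class with $\alpha=1$. It also contains the matrices used in Theorem 4, since $n\sigma_n=\rho D$.

Table 1 therefore holds for the class of Hessians with this trace bound. To use $T\ll D^{1/3}$ products, the necessary and sufficient number of measurements is

$$\tilde\Theta(D^2/T^4)\ \text{ before } g \text{ is known},\qquad \tilde\Theta(D/T)\ \text{ after } g\text{ is known}.$$

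## 8 Summary

Condition $(\star)$ determines, up to logarithmic factors, how much linear information about the Hessian a regularized Newton step requires. Nyström sketching is optimal among constructions that do not use the gradient, and its core alone achieves this. Measurements chosen after the gradient can be polynomially more efficient.

The results count queries and not arithmetic operations. They do not cover methods that read a data factor of the Hessian, such as the Newton sketch. Sufficiency is proved only under Assumption 1. Finally, our inner iteration uses dense bilinear forms. If the measurements made after seeing $g$ must be single entries, Theorem 4 still applies, but we do not know whether it is tight.

## References

Anonymous. NysReg-Gradient: Regularized Nyström-gradient for large-scale unconstrained optimization and its application. Manuscript under double-blind review.

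O. Balabanov, C. Ju, K. He, A. Jeendgar, and M. W. Mahoney. Preconditioning via randomized range deflation (RandRAND). arXiv:2509.19747, 2025.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

A. M. Childs, S.-H. Hung, and T. Li. Quantum query complexity with matrix-vector products. arXiv:2102.11349, 2021.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

M. Dereziński, C. Musco, and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. In *SODA*, 2025.

Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

Z. Frangella, J. A. Tropp, and M. Udell. Randomized Nyström preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 44(2), 2023.

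R. Gower, D. Kovalev, F. Lieder, and P. Richtárik. RSN: Randomized subspace Newton. In *NeurIPS*, 2019.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2), 2011.

G. Lan. Gradient sliding for composite optimization. *Mathematical Programming*, 159, 2016.

Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

C. Rashtchian, D. P. Woodruff, and H. Zhu. Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems. In *APPROX/RANDOM*, 2020.

O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

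R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

D. Yarotsky. Corner gradient descent. arXiv preprint, 2025.

P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. In *COLT*, 2023.
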